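# Hardness of Weak and Kernel Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Optimal Transport (NOT) solvers aim to compute weak optimal transport plans in high dimension. We prove that no solver can do so efficiently in general. This holds even if the source is Gaussian, the target is log-concave and almost Gaussian, and the target density and all its derivatives can be evaluated exactly. For the weak quadratic cost and the distance kernel cost, accuracy $\varepsilon$ in dimension $D$ takes $\varepsilon^{-\Theta(D)}$ evaluations once $\varepsilon$ is polynomially small in $D$. The lower bound extends to the Wasserstein-1 distance and to testing the convex order. For the same distributions and accuracy, the strong quadratic cost needs a number of evaluations independent of $D$.

## 1 Introduction

Neural solvers for Optimal Transport (OT) are used in dimensions where discretization is impossible. The NOT algorithm (Korotin et al., 2023a) learns one-to-many plans for **weak** costs. Korotin et al. (2023b) found that its objective has *fake solutions* for the weak quadratic cost, and removed them with kernel costs. This settles whether an exact saddle point gives the right plan. It leaves open whether any efficient procedure can find that plan.

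Statistical lower bounds do not settle this question, since they reflect the difficulty of learning the marginals from samples. Once densities can be evaluated, many tasks lose their exponential dependence on the dimension. Log-concave distributions, for example, can be sampled and integrated in polynomial time (Lovász & Vempala, 2006). We show that weak OT is not such a task.

**Contributions.** We prove unconditional exponential lower bounds for weak quadratic and kernel OT between almost Gaussian distributions (§3.1). They apply to every randomized algorithm and are tight up to the constant in the exponent. For the quadratic family, we show that the complexity jumps from dimension-free to exponential in the narrow range of $\gamma$ where fake solutions appear. The proof builds a flow problem with a hidden bottleneck (§3.2) and writes it into a Gaussian density (§3.3).

**Notations.** We write $\mathbb G=\mathcal N(0,I_D)$, $[m]=\{1,\dots,m\}$, and $\varphi$ for the standard Gaussian density in any dimension. The set of plans is $\Pi(\mathbb P,\mathbb Q)$ and the push-forward is $T\sharp$. Positive constants $c,C$ depend only on the transport cost and may change between occurrences.

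## 2 Background on Optimal Transport

**Weak OT formulation.** For a weak cost $C(x,\mu)$ (Gozlan et al., 2017), let
$$\mathrm{Cost}(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int C\big(x,\pi(\cdot|x)\big)\,d\mathbb P(x).$$

**Kernel costs.** Let $k$ be a kernel whose feature map satisfies $\|u(x)-u(y)\|^2_{\mathcal H}=h(\|x-y\|)$. The $\gamma$-weak kernel cost of Korotin et al. (2023b) is
$$C_{k,\gamma}(x,\mu)=\frac12\int h(\|x-y\|)\,d\mu(y)-\frac\gamma4\iint h(\|y-y'\|)\,d\mu(y)\,d\mu(y').\tag{1}$$
Expanding the squares gives
$$C_{k,\gamma}(x,\mu)=\frac{1-\gamma}2\int h(\|x-y\|)\,d\mu(y)+\frac\gamma2\Big\|u(x)-\int u\,d\mu\Big\|_{\mathcal H}^2.\tag{2}$$
For $h(r)=r^2$ this is the weak quadratic cost $C_{2,\gamma}$. We denote its optimal value by $\mathcal W^2_{2,\gamma}$, and the strong case $\gamma=0$ by $\mathbb W_2^2$.

We call $k$ a *metric kernel* if $h$ is concave and strictly increasing, and $h(r)\le Cr^\alpha$ for some $\alpha\in(0,1]$. Examples are the distance kernel $h(r)=r$, which is the main choice of Korotin et al. (2023b), and the Laplacian kernel. Then $h(\|x-y\|)$ is a metric. Its strong OT cost $\mathbb W_h(\mu,\nu)$ between measures of equal mass depends only on $\mu-\nu$, by Kantorovich–Rubinstein duality.

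**Convex order.** The relation $\mathbb P\preceq\mathbb Q$ means that $\int U\,d\mathbb P\le\int U\,d\mathbb Q$ for all convex $U$. It is equivalent to the existence of a martingale plan (Strassen, 1965), and thus to $\mathcal W_{2,1}^2(\mathbb P,\mathbb Q)=0$. If $X\sim\mathbb P$, $Y\sim\mathbb Q$ and $\overline Y$ is any conditional expectation of $Y$, then Jensen's inequality gives
$$\int U\,d(\mathbb P-\mathbb Q)\le \mathrm{Lip}(U)\,\big(\mathbb E\|X-\overline Y\|^2\big)^{1/2}\quad\text{for convex }U.\tag{3}$$
Other values $\gamma>0$ reduce to $\gamma=1$ by completing the square:
$$\mathcal W^2_{2,\gamma}\big(\mathcal N(0,\gamma^2I_D),\mathbb Q\big)=\gamma\,\mathcal W_{2,1}^2(\mathbb G,\mathbb Q)+\frac{1-\gamma}2\Big(\int\|y\|^2d\mathbb Q-\gamma D\Big).\tag{4}$$

**Neural Optimal Transport.** NOT represents a plan by a stochastic map $T(x,z)$ with noise $z\sim\mathbb S$. We write $\mathrm{Cost}(T)=\int C(x,T_x\sharp\mathbb S)\,d\mathbb P(x)$.

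## 3 Hardness of Neural Optimal Transport

We state the results in §3.1 and describe the construction in §3.2 and §3.3. All *proofs* are in Appendix A.

### 3.1 Exponential Lower Bounds for Almost Gaussian Distributions

For $\eta\le\frac14$, let $\mathcal Q_D(\eta)$ be the set of probability distributions $d\mathbb Q=(1+g)\,d\mathbb G$ with $g\in C^\infty$ and
$$|g|\le\eta,\qquad\|\nabla g\|\le\eta,\qquad\|\nabla^2g\|_{\rm op}\le\eta .$$
Such a $\mathbb Q$ has density $e^{-W}$ with $\|\nabla^2W-I_D\|_{\rm op}\le2\eta$. It is strongly log-concave, and rejection sampling draws from it exactly in $1+\eta$ trials on average.

The source $\mathbb P$ is a known Gaussian. One **query** returns either a sample from $\mathbb Q$, or the density of $\mathbb Q$ and all its derivatives at a chosen point. Algorithms may be adaptive and randomized. Computation between queries is free.

**Theorem 1** (Hardness of weak OT). *Fix one of the following settings:*

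*(a) the cost $C_{2,\gamma}$ with $\gamma\in(0,1]$, and $\mathbb P=\mathcal N(0,\gamma^2I_D)$;*

*(b) the cost $C_{k,\gamma}$ with a metric kernel and $\gamma\in[0,1)$, and $\mathbb P=\mathbb G$.*

*There are $c,\eta_0,D_0>0$ such that the following holds for $\eta\le\eta_0$ and $D\ge D_0$. Suppose that, for each $\mathbb Q\in\mathcal Q_D(\eta)$, an algorithm finds $\mathrm{Cost}(\mathbb P,\mathbb Q)$ within $\eta^{5/2}$ with probability at least $\frac23$, using at most $q$ queries. Then*
$$q\ \ge\ (1/\eta)^{\,c\,\min\{D,\ \eta^{-c}\}}.$$

Thus accuracy $\varepsilon\le D^{-C}$ requires $\varepsilon^{-cD}$ queries. Case (b) with $h(r)=r$ and $\gamma=0$ is the Wasserstein-1 distance. Tabulating the density on a grid is optimal up to the constant in the exponent.

**Proposition 1** (Tightness). *In both settings, $(1/\eta)^{CD}$ queries suffice if $\eta\le\eta_0$ and $D\le1/\eta$.*

The lower bound passes to plans. It does not depend on the architecture or the optimizer, and the map may keep using the density after training.

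**Corollary 1** (No efficient solver). *In both settings there are $c,C>0$ such that the following holds for small $\eta$ and $C\le D\le\eta^{-c}$. Suppose a solver uses at most $q$ queries to produce a stochastic map $T$, and at most $q$ more per evaluation of $T$. Suppose that for each $\mathbb Q\in\mathcal Q_D(\eta)$, with probability at least $\frac34$,*
$$\mathbb W_2\big(T\sharp(\mathbb P\times\mathbb S),\mathbb Q\big)\le\eta^C\quad\text{and}\quad\mathrm{Cost}(T)\le\mathrm{Cost}(\mathbb P,\mathbb Q)+\eta^C.$$
*Then $q\ge(1/\eta)^{cD}$.*

For the weak quadratic cost, hardness persists even when a large error is allowed.

**Corollary 2** (Testing the convex order). *For each $\theta\in(0,1)$ there is $c_\theta>0$ with the following property for large $D$. Among smooth densities $e^{-W}$ with $\|\nabla^2W-I_D\|_{\rm op}\le\frac12$, distinguishing $\mathbb G\preceq\mathbb Q$ from $\mathcal W^2_{2,1}(\mathbb G,\mathbb Q)\ge D^{1-\theta}$ with probability $\frac23$ takes at least $\exp(D^{c_\theta})$ queries.*

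The difficulty comes from the choice of cost, since the strong quadratic cost is easy on the same class.

**Proposition 2** (Small $\gamma$ is easy). *Let $\eta\le\eta_0$ and $0\le\gamma\le1-2\eta$. For every $D$ and $\mathbb Q\in\mathcal Q_D(\eta)$, one can find $\mathcal W_{2,\gamma}^2(\mathbb G,\mathbb Q)$ within $\eta^{5/2}$, with probability $\frac23$, using $C\eta^{-1}\log^2(1/\eta)$ queries.*

So the complexity changes from dimension-free to exponential between $\gamma=1-2\eta$ and $\gamma=1$. At the first value, the deterministic Brenier plan is optimal. At the second, our hard family contains pairs with $\mathbb G\preceq\mathbb Q$ and $\mathbb G\neq\mathbb Q$, for which fake saddle points exist (Korotin et al., 2023b, Corollary 1). By Theorem 1(b), removing fake solutions with the distance kernel does not restore tractability.

### 3.2 A Flow Problem with a Hidden Bottleneck

We build two random graphs, YES and NO, in which sources and sinks are joined by a long chain of vertex classes. In NO the chain is broken in the middle. A hierarchy of small decoy classes prevents an algorithm from following the chain. This design is adapted from Behnezhad et al. (2023).

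Let $m\ge n\ge n_0$, where $n_0$ is a large constant. Put $N=m^n$ and $L=\lceil\log_2N\rceil$.

**Types.** There are types $x_j^+,x_j^-$ for $0\le j\le L$ and decoy types $z_j$ for $0\le j<L$. The index $j$ is the *level*. The distribution $\omega$ gives mass $a=\frac2{4L+5}$ to each $x_j^\pm$ and mass $b=\frac a{2L}$ to each $z_j$. The *label* of a type is the type itself if its level is $0$, and $*$ otherwise.

Define a random map on types as follows. Draw a *colour* $j$ uniformly from $\{0,\dots,L\}$. If $j<L$, use one of these maps:

- the reset $R_j$, with probability $b/2$, which sends all types of level $\ge j$ to $z_j$;
- for each type $t$ of level $\ge j$, with probability $\omega(t)/2$, the map which sends $z_j$ to $t$;
- the swap $S_j$, with probability $b/4$, which exchanges $x_j^+\leftrightarrow x_{j+1}^+$ and $x_j^-\leftrightarrow x_{j+1}^-$;
- the identity, with the remaining probability.

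If $j=L$, exchange $x_L^+\leftrightarrow x_L^-$ in YES and use the identity in NO. Types not mentioned stay fixed.

Let $M$ be the resulting transition matrix. It is reversible for $\omega$. Indeed, swaps exchange types of equal mass, and the first two items move the same mass $\omega(t)b/2$ in both directions between $t$ and $z_j$.

**Forest game.** A player adaptively grows a forest. A new root gets a type from $\omega$. A new child of a vertex of type $t$ gets a type from $M(t,\cdot)$. The player sees only labels.

**Lemma 1** (The middle of the chain is hidden). *If the player creates at most $H$ vertices, the transcripts in YES and NO are within $H2^{-L}$ in total variation.*

**Random graph.** Let $\lambda=L^5$ and $K(t,t')=\lambda M(t,t')/\omega(t')$. Then $K$ is symmetric, $K\le L^8$, and $\sum_{t'}K(t,t')\omega(t')=\lambda$.

Give the vertices $v\in[m]^n$ independent types $t_v\sim\omega$. Make each ordered pair $v\ne v'$ an arc independently with probability $K(t_v,t_{v'})/N$. In each class $x_j^\pm$, choose $N_0=\lfloor aN-N^{2/3}\rfloor$ *active* vertices uniformly, or all of them if there are fewer. Active vertices of type $x_0^+$ are *sources*, and those of type $x_0^-$ are *sinks*.

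A *probe* names one vertex and at most $m^2N$ ordered pairs. It reveals whether the vertex is a source, a sink or neither, and which of the pairs are arcs.

**Lemma 2** (The graphs look alike). *For any algorithm making at most $N^{1/4}$ probes, the transcripts in YES and NO are within $0.05$ in total variation.*

We next lay the graph out in a grid $\Gamma=[m_1]\times\dots\times[m_d]$, whose elements we call *cells*. An *assignment instance* consists of a set $E$ of edges between neighbouring cells and integer quotas $0\le r_\sigma\le2d+1$ with $\sum_\sigma r_\sigma=|E|$. For $A\subset\Gamma$, let $r(A)=\sum_{\sigma\in A}r_\sigma$, and let $e(A)$ count the edges with at least one end in $A$.

- The instance is *feasible* if each edge can be given to one of its ends so that every cell $\sigma$ gets exactly $r_\sigma$ edges.
- It is *$\beta$-infeasible* if $r(A)-e(A)\ge\beta|\Gamma|$ for some $A$.

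*Inspecting* a cell reveals its quota and its incident edges.

**Theorem 2** (Hardness of assignment on a grid). *There are a grid with $d=n+3$ and $m\le\max_i m_i\le m^C$, and a number $\beta\in[m^{-C},1]$, with the following property. Distinguishing feasible from $\beta$-infeasible instances with probability $\frac35$ takes more than $m^{n/4}$ inspections.*

### 3.3 Writing the Grid into a Gaussian Density

Cells cannot be represented by points or small balls, as these would carry too little Gaussian mass in total. We use boxes which together hold a constant fraction of the mass.

Choose $R$ with $\mathcal N(0,1)([-R,R])=1-1/d$. For large $d$, standard tail bounds give $2\le R\le\sqrt d$ and $\varphi(R)\ge\frac1{2d}$. Along axis $i$, cut $[-R,R]$ into $m_i$ intervals of equal Gaussian mass. Each has length at least $1/m_i$. This identifies cells with boxes in $\mathbb R^d$. Put
$$w=\frac1{10\,d\max_im_i},\qquad\kappa=\beta w^7.$$

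Let $B_\sigma$ be the cell $\sigma$ with every side shortened by $w$ at both ends. Let $\rho_\sigma$ be the standard Gaussian conditioned on $B_\sigma$. It is a product measure, and the density of its $i$-th factor lies between $\frac1{2d}$ and $(1-\frac2d)^{-1}m_i\varphi$ on its support.

For an edge $e=\{\sigma,\sigma'\}$, let $P_e$ be the orthogonal projection onto the hyperplane separating the two cells. Set
$$F_e=P_eB_\sigma=P_eB_{\sigma'},\qquad\rho_e=P_e\sharp\rho_\sigma=P_e\sharp\rho_{\sigma'}.$$
Mass on the face $F_e$ can be supplied equally well by either neighbour. This choice encodes who gets the edge.

**Construction for the weak quadratic cost.** Let $\Lambda_\sigma(x)=x+\kappa\sum_{e\in E,\,e\ni\sigma}(P_ex-x)$. On $\mathbb R^d\times\mathbb R$ define
$$\begin{aligned}\mu&=\frac1{|\Gamma|}\sum_\sigma(\Lambda_\sigma\sharp\rho_\sigma)\otimes\delta_{\kappa r_\sigma},\\ \nu&=\frac1{|\Gamma|}\Big[\sum_\sigma(1-\kappa\deg\sigma)\,\rho_\sigma\otimes\delta_0+\kappa\sum_{e\in E}\rho_e\otimes(\delta_0+\delta_1)\Big].\end{aligned}\tag{5}$$

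**Lemma 3** (Assignments are martingales). *If the instance is feasible, then $\mu\preceq\nu$. If it is $\beta$-infeasible, there is a convex $w^{-1}$-Lipschitz function $U$ with $\int U\,d(\mu-\nu)\ge w\kappa\beta$.*

**Construction for metric kernels.** Define two measures of equal mass:
$$\mu=\frac1{|\Gamma|}\sum_\sigma(1+\kappa r_\sigma)\,\rho_\sigma\otimes\delta_0,\qquad\nu=\frac1{|\Gamma|}\Big[\sum_\sigma\rho_\sigma+\kappa\sum_{e\in E}\rho_e\Big]\otimes\delta_1.\tag{6}$$
Let $\bar h(r)=h(\sqrt{1+r^2})$ and $\Phi=\bar h(0)+\kappa\,\bar h(w)|E|/|\Gamma|$.

**Lemma 4** (Assignments are cheap plans). *If the instance is feasible, then $\mathbb W_h(\mu,\nu)\le\Phi+Cw^3\kappa\beta$. If it is $\beta$-infeasible, then $\mathbb W_h(\mu,\nu)\ge\Phi+cw^2\kappa\beta$.*

**Smoothing.** Fix a smooth even probability density $\chi$ supported in $[-1,1]$. Let $\mu_s,\nu_s$ be the convolutions of $\mu,\nu$ with $\prod_{i\le d+1}s^{-1}\chi(y_i/s)$.

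**Lemma 5** (The perturbation is bounded and local). *Let $s\le w/10$. In both constructions, the densities of $\mu_s,\nu_s$ and their partial derivatives of order at most two are bounded in absolute value by $Cd^3s^{-4}\varphi$. One inspection determines both densities in a neighbourhood of any given point.*

The hard targets are $\mathbb Q=\mathbb G+\delta(\nu_s-\mu_s)$ with polynomially small $\delta$. The sign of $\int U\,d(\mathbb Q-\mathbb G)$ and the ratio $\mathbb W_h(\mathbb G,\mathbb Q)/\delta$ do not depend on $\delta$. So shrinking $\delta$ makes $\mathbb Q$ log-concave without making these problems simpler. The strong quadratic problem, in contrast, becomes linear as $\delta\to0$.

## 4 Related Work

**Guarantees for neural solvers.** Beiglböck et al. (2025) prove dual attainment for general weak costs. Choi et al. (2025) and Chu et al. (2026) study fake solutions for strong costs. Tarasov et al. (2025) bound the generalization error of exact empirical saddle points. Convergence rates are known for Sinkhorn's algorithm with log-concave marginals (Chiarini et al., 2024) and for dual ascent (Ganedi & Kouhkouh, 2026). These rates treat operations on entire functions as exact, so they do not bound the number of density evaluations.

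**Lower bounds in OT.** From samples alone, estimating Wasserstein distances takes exponentially many observations (Niles-Weed & Rigollet, 2022). Such bounds do not extend to density queries: total variation is also hard to estimate from samples, yet it is a simple Monte Carlo integral in our model. Taşkesen et al. (2023) prove #P-hardness of semi-discrete OT, which concerns exponentially small errors. We know of no earlier superpolynomial lower bound for OT between log-concave distributions with density access at inverse-polynomial accuracy. Proposition 2 rests on the known comparison of $\mathbb W_2$ with a negative Sobolev norm (Loeper, 2006; Peyre, 2018).

**Sublinear matching.** Behnezhad et al. (2023) prove a $\Delta^{\Omega(1/\varepsilon)}$ query bound for approximating maximum matching in graphs of degree $\Delta$. The layered chain and the hierarchy of decoys are their ideas. We need logarithmically many layers and probes strong enough to simulate a geometric layout, so we use a different chain and give a separate analysis. The transcript comparison in Lemma 2 follows Patarin (2008). Coordinate-wise routing and crossbars are standard tools of network layout.

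## 5 Discussion

**Potential impact.** A guarantee for weak or kernel NOT cannot rest only on the absence of fake solutions, log-concavity, bounded second derivatives and exact scores. It needs further structure, such as low intrinsic dimension or an explicit model for the optimal potential. The same applies to estimators of $\mathbb W_1$ and to feasibility tests for martingale transport.

**Limitations (theory).** Our bounds are for query access. They do not cover algorithms that read a formula or the network weights defining the density. We do not treat the distance kernel at $\gamma=1$, the kernels $h(r)=r^\alpha$ with $1<\alpha<2$, or the Gaussian kernel.

**Limitations (practice).** The instances are worst-case and the constant $c$ is small. The results rule out general guarantees, but do not predict failure on a particular dataset.

## A Proofs

Below, $o(1)$ tends to zero as $n\to\infty$, uniformly in $m\ge n$. Note that $L\le m^2$ and that any fixed power of $m$ is $N^{o(1)}$.

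**Proof of Lemma 1.** Put an independent copy of the random map on each edge of the forest, so that a child's type is the image of its parent's type. Reveal all root types and all colours.

Some maps are also *opened*, by the following procedure. A *$j$-run* walks towards the root and opens every map of colour $j$ on its way. It stops at the first $R_j$, whether newly opened or not, or at the root. Each new vertex starts a $0$-run. Each newly opened $S_j$ starts a $(j+1)$-run from its edge. We execute runs one at a time, and halt the game if an $L$-run is about to start.

*Step 1: until the game halts, the revealed data determine all labels.* Let $\tau_j(t)=t$ if $t$ has level at most $j$, and $\tau_j(t)=*$ otherwise. Thus $\tau_0$ is the label and $\tau_{-1}$ is constant. For $0\le j<L$ and a map $G$ of colour $i$:

1. if $i>j$, then $\tau_j\circ G=\tau_j$;
2. if $G=R_i$ with $i\le j$, then $\tau_j\circ G$ is a function of $\tau_{i-1}$;
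3. if $G=S_j$, then $\tau_j\circ G$ is a function of $\tau_{j+1}$;
4. otherwise $G$ fixes all levels above $j$, so $\tau_j\circ G$ is a function of $\tau_j$.

To compute a label, walk from the vertex towards the root with a counter $j$, initially $0$. Set it to $i-1$ in case 2 and to $j+1$ in case 3. Stop at the root or when the counter is $-1$. This uses only maps whose colour is at most the current counter.

All those maps are open, by induction along the walk. Consider one of colour $i$, and go back to the last time the counter rose from $i-1$ to $i$, or to the start if $i=0$. An $i$-run started there: either $i=0$, or that edge carries $S_{i-1}$ and is open by induction. The counter has been at least $i$ since then, so no $R_i$ was passed. Hence the run reached the present edge. Likewise, the counter can reach $L$ only if an $L$-run is started.

*Step 2: halting is unlikely.* By Step 1, the player's choices depend only on revealed data and private randomness. So unopened maps remain independent, with their original laws given their colours.

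A $j$-run stops no later than its first newly opened $R_j$. The expected number of maps $S_j$ it newly opens is therefore at most $(b/4)/(b/2)=\frac12$, conditionally on the past. By induction, the expected number of $j$-runs is at most $H2^{-j}$. The game thus halts with probability at most $H2^{-L}$. Until then no map of colour $L$ is used, so YES and NO can be coupled to agree. ∎

**Proof of Lemma 2.** We may assume that the algorithm is deterministic and never repeats a pair. Let $q=N^{1/4}$.

By Chebyshev's inequality, all class sizes are within $N^{2/3}$ of their means with probability $1-o(1)$. Given such types and all arcs, a vertex of type $x_0^\pm$ is inactive with probability at most $CLN^{-1/3}$. Reporting all vertices of these types as active therefore changes the transcript with probability at most $CqLN^{-1/3}+o(1)=o(1)$. It now suffices to treat probes that return labels.

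Process the pairs one at a time. Call a vertex *touched* once it is the named vertex of a probe or an end of a discovered arc. Reveal the labels of all touched vertices.

Compare this with an *ideal* experiment, in which each examined pair is an arc independently with probability $\lambda/N$. Types are assigned as in the forest game:

- an untouched named vertex becomes a root;
- for an arc with one touched end, the other end becomes its child;
- for an arc with no touched end, the tail becomes a root and the head its child.

Abort if an arc joins two touched vertices, or if more than $H=100q(1+2\lambda m^2)$ vertices would be touched. The first event has probability at most $H^2\lambda/N=o(1)$. The second has probability at most $0.01$, by Markov's inequality. By Lemma 1, the two ideal experiments are within $H/N=o(1)$ of each other.

Fix a complete ideal transcript that has positive probability and does not abort. Let $F$ be its arcs, $Z$ its examined non-arcs, and $\mathbf 1$ the indicator that the types match its labels. Write $K_e=K(t_v,t_{v'})$ for $e=(v,v')$. Since $F$ is a forest and $K$ is symmetric,
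$$p_{\rm ideal}=\Big(1-\frac\lambda N\Big)^{|Z|}\,\mathbb E\Big[\mathbf 1\prod_{e\in F}\frac{K_e}N\Big],\qquad p_{\rm real}=\mathbb E\Big[\mathbf 1\prod_{e\in F}\frac{K_e}N\prod_{e\in Z}\Big(1-\frac{K_e}N\Big)\Big],$$
where the types are independent with law $\omega$.

Let $\widetilde{\mathbb E}$ be the expectation reweighted by $\mathbf 1\prod_{e\in F}K_e$. Under it, untouched types remain independent of all others with law $\omega$. Hence $\widetilde{\mathbb E}K_e=\lambda$ unless both ends of $e$ are touched. Use Jensen's inequality, the bound $|Z|\le qm^2N$, and $-x-x^2\le\log(1-x)\le-x$ on $[0,\frac12]$ to get
$$\log\frac{p_{\rm real}}{p_{\rm ideal}}\ge-\sum_{e\in Z}\frac{\widetilde{\mathbb E}K_e-\lambda}N-\frac{|Z|L^{16}}{N^2}\ge-\frac{H^2L^8+qm^2L^{16}}N=-o(1).$$
Summing over transcripts, the real and ideal experiments are within $0.01+o(1)$ in each case. The triangle inequality completes the proof. ∎

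**Proof of Theorem 2.** *Step 1: typical graphs.* Route an arc $(v',v'')$ through $[m]^n$ by changing coordinates $1,\dots,n$ in turn, in unit steps. If the route visits $v$, then for some $i$ we have $v''_j=v_j$ for $j<i$ and $v'_j=v_j$ for $j>i$. At most $nmN\le m^2N$ pairs satisfy this. So one probe finds all routes through $v$.

The following hold with probability $1-o(1)$.

(i) All class sizes are within $N^{2/3}$ of their means.

(ii) Each vertex lies on at most $\Delta=6m^2L^8$ routes. Given the types, this count is a sum of independent indicators with mean at most $\Delta/6$. By Chernoff's bound it exceeds $\Delta$ with probability at most $2^{-\Delta}\le N^{-6}$.

(iii) In YES, there are $N_0$ vertex-disjoint directed paths from the sources to the sinks.

To see (iii), consider the active sets of consecutive classes in $x_0^+,\dots,x_L^+,x_L^-,\dots,x_0^-$. Each forward pair is an arc with probability at least $p_0=\lambda/(8L(L+1)N)$, and $p_0N_0\ge8\log N$. Suppose two consecutive active sets have no perfect matching. By Hall's theorem, they contain subsets of sizes $i\le(N_0+1)/2$ and $N_0+1-i$ with no forward arc between them. This has probability at most
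$$2\sum_{i\ge1}N_0^{2i}e^{-ip_0N_0/2}\le4N^{-2}.$$
So all $2L+1$ matchings exist with probability $1-o(1)$, and we concatenate them.

*Step 2: layout.* Assume (i)–(iii). Give each $v\in[m]^n$ a set of $p=1+2n\Delta$ *ports*. Port $1$ represents $v$ itself.

A route using an edge of $[m]^n$ in direction $i$ gets the same port at both ends of that edge. The port is indexed by $i$, the parity of the smaller $i$-th coordinate, and the lexicographic rank of the route among those using the edge. Different routes then use different ports. An arc $(v',v'')$ becomes a *wire*: a sequence of its own ports, preceded by port $1$ of $v'$ and followed by port $1$ of $v''$.

Let $\Gamma=[m]^n\times[p]^2\times\{0,1\}$. Port $i$ of $v$ owns the *row* $(v;i,\cdot,0)$ and the *column* $(v;\cdot,i,1)$. Include the following directed grid edges:

- each row, directed towards $(v;i,i,0)$, and each column, directed away from $(v;i,i,1)$;
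- the edge $(v;i,i,0)\to(v;i,i,1)$ for each port;
- the edge $(v;j,i,1)\to(v;j,i,0)$ when a wire passes from port $i$ to port $j$ at $v$;
- the edge $(v;i,i,1)\to(v';i,i,1)$ when a wire passes from $v$ to $v'$ through port $i$.

Let $E$ be this set of edges with directions forgotten. Let $r_\sigma$ be the in-degree of $\sigma$, with one modification: at $(v;1,1,1)$, add $1$ if $v$ is a source and subtract $1$ if $v$ is a sink. Sources and sinks are equally many, so this is an assignment instance. One probe at $v$ determines the data of every cell over $v$.

*Step 3: YES is feasible.* The paths in (iii) use disjoint sets of ports. They therefore give disjoint directed grid paths from the source cells to the sink cells. Give each edge on these paths to its tail, and every other edge to its head. All quotas are met.

*Step 4: NO is infeasible.* Call a vertex *positive* if its type is some $x_j^+$. In NO, arcs from positive vertices end only at positive vertices or decoys. Let $A$ consist of:

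- the row and column of port $1$ at each positive vertex;
- the rows and columns of the intermediate ports of all wires leaving positive vertices;
- the row of port $1$ at each decoy.

The only directed edges leaving $A$ are $(v;1,1,0)\to(v;1,1,1)$ for decoys $v$. Also, $A$ contains every source cell and no sink cell. Hence
$$r(A)-e(A)=N_0-\#\{\text{decoys}\}\ge N_0-\frac{aN}2-LN^{2/3}\ge\frac{aN}4.$$
Since $|\Gamma|=2p^2N$, we may take $\beta=a/(8p^2)\ge m^{-C}$.

An algorithm with at most $N^{1/4}$ inspections and success probability $\frac35$ would thus separate the YES and NO transcripts by $\frac15-o(1)$. This contradicts Lemma 2. ∎

**Proof of Lemma 3.** Suppose the instance is feasible, and fix an assignment. Draw $\sigma$ uniformly and $x\sim\rho_\sigma$, and put $X=(\Lambda_\sigma x,\kappa r_\sigma)$. For each edge $e\ni\sigma$, with probability $\kappa$, put $Y=(P_ex,1)$ if $e$ is given to $\sigma$ and $Y=(P_ex,0)$ otherwise. With the remaining probability put $Y=(x,0)$.

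Then $X\sim\mu$ and $\mathbb E[Y|\sigma,x]=X$. Each edge has exactly one owner, so $Y\sim\nu$. Jensen's inequality gives $\mu\preceq\nu$.

Now let $A$ witness $\beta$-infeasibility. Put $\psi(x)=\sum_i\sum_\xi(x_i-\xi)_+$, where $\xi$ runs over the cut points of axis $i$. Let $\ell_\sigma$ be the affine function equal to $\psi$ on cell $\sigma$. On $[-R,R]^d$ we have $\psi=\max_\sigma\ell_\sigma$, and $\psi-\ell_\sigma$ is at least the distance to cell $\sigma$. Define
$$U(x,t)=\max_\sigma\big[\ell_\sigma(x)+w\,t\,\mathbf 1_A(\sigma)\big].$$
This function is convex, with Lipschitz constant at most $\sqrt d\max_im_i+w\le w^{-1}$.

We have $U(x,0)=\psi(x)$. Cells outside $e$ are at distance at least $w$ from $F_e$, so on $F_e$ we have $U(x,1)\le\psi(x)+w\mathbf 1[e\cap A\ne\emptyset]$. Since $\ell_\sigma$ is affine, for $x\in B_\sigma$ we also have
$$U(\Lambda_\sigma x,\kappa r_\sigma)\ge(1-\kappa\deg\sigma)\psi(x)+\kappa\sum_{e\ni\sigma}\psi(P_ex)+w\kappa r_\sigma\mathbf 1_A(\sigma).$$
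After integration against (5), the terms with $\psi$ cancel. We obtain
$$\int U\,d(\mu-\nu)\ge w\kappa\,\frac{r(A)-e(A)}{|\Gamma|}\ge w\kappa\beta.\qquad∎$$

**Proof of Lemma 4.** By concavity, the slopes of $h$ on $[1,2]$ lie between $h(3)-h(2)>0$ and $h(1)$. Moving a point from $(x,0)$ to $(y,1)$ costs $\bar h(\|x-y\|)$.

Suppose the instance is feasible. If $r_\sigma=0$, move the mass of cell $\sigma$ with $y=x$. Otherwise split it into $r_\sigma$ equal parts, one for each edge $e$ that $\sigma$ owns. Transport
$$(r_\sigma^{-1}+\kappa)\rho_\sigma\quad\text{to}\quad r_\sigma^{-1}\rho_\sigma+\kappa\rho_e$$
monotonically in the coordinate normal to $F_e$, keeping the other coordinates fixed.

Quantile levels change by at most $\kappa r_\sigma\le2d\kappa$, and the one-dimensional density is at least $\frac1{2d}$. So points that stay in $B_\sigma$ move by at most $\zeta=4d^2\kappa$, and points sent to $F_e$ move by at most $w+\zeta$. Since $|E|\le d|\Gamma|$, the total cost is at most
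$$\bar h(\zeta)+\kappa\,\bar h(w+\zeta)\frac{|E|}{|\Gamma|}\le\Phi+C\zeta^2+Cd\kappa\zeta\le\Phi+Cd^4\kappa^2\le\Phi+Cw^3\kappa\beta .$$

Now let $A$ witness $\beta$-infeasibility, and put $\vartheta=\bar h(2w)-\bar h(w)\ge cw^2$. Define potentials
$$\begin{aligned}f_0&=\bar h(0)+\vartheta\mathbf 1_A(\sigma)&&\text{on }B_\sigma\times\{0\},\\ f_1&=-\vartheta\mathbf 1_A(\sigma)&&\text{on }B_\sigma\times\{1\},\\ f_1&=\bar h(w)-\bar h(0)-\vartheta\mathbf 1[e\cap A\ne\emptyset]&&\text{on }F_e\times\{1\}.\end{aligned}$$
The distance from $B_\sigma$ to $F_e$ is $w$ if $\sigma\in e$. Its distance to any other face or box is at least $2w$. Hence $f_0(x,0)+f_1(y,1)\le\bar h(\|x-y\|)$ on the supports. Using $\sum_\sigma r_\sigma=|E|$, weak duality gives
$$\mathbb W_h(\mu,\nu)\ge\int f_0\,d\mu+\int f_1\,d\nu=\Phi+\vartheta\kappa\,\frac{r(A)-e(A)}{|\Gamma|}\ge\Phi+cw^2\kappa\beta.\qquad∎$$

**Proof of Lemma 5.** The map $\Lambda_\sigma$ acts on each coordinate affinely, with slope at least $1-2\kappa$. It moves each coordinate by at most $4R\kappa\le w/2$. So near a point whose first $d$ coordinates lie in cell $\sigma$, only the terms of $\sigma$ and its incident edges contribute to $\mu_s$ and $\nu_s$. Outside $[-R,R]^d\times\mathbb R$, nothing contributes. This proves locality, and shows that at most $Cd$ terms are nonzero at any point.

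Each term is a product measure with weight at most $2/\prod_im_i$. At most two of its factors are Dirac masses. After smoothing and $j\le2$ differentiations, such a factor is bounded by $Cs^{-1-j}\le Cd\,s^{-1-j}\varphi$ on its support.

For any other factor, $\Lambda_\sigma$ and the smoothing move points by at most $w$. This changes $\varphi$ by a factor of at most $e^{(R+1)w}\le1+C/d$. The smoothed $i$-th factor is therefore at most $(1+C/d)m_i\varphi$, and its $j$-th derivative is bounded by $Cs^{-j}m_i\varphi$. Multiplying these bounds and using $(1+C/d)^d\le e^C$ proves the claim. ∎

**Proof of Theorem 1.** *Step 1: the targets.* For a large integer $m$ chosen below, put $n=\min\{D,m\}-4$, so that $d+1=\min\{D,m\}$. Take an instance on the grid of Theorem 2. Use (5) in case (a) and (6) in case (b).

Smoothing moves points by at most $s\sqrt m$. Choose $s=m^{-C}\le w/10$ with $C$ large. In case (a), convolution preserves the convex order, and Lemma 3 gives
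$$\mu_s\preceq\nu_s\ \ \text{(feasible)},\qquad\int U\,d(\mu_s-\nu_s)\ge\tfrac12w\kappa\beta\ \ \text{(infeasible)}.\tag{7}$$
In case (b), smoothing changes $\mathbb W_h$ by at most $4h(s\sqrt m)\le C(s\sqrt m)^\alpha$. With $\Theta=cw^2\kappa\beta$ from Lemma 4, we get
$$\mathbb W_h(\mu_s,\nu_s)\le\Phi+\tfrac13\Theta\ \ \text{(feasible)},\qquad\mathbb W_h(\mu_s,\nu_s)\ge\Phi+\tfrac23\Theta\ \ \text{(infeasible)}.\tag{8}$$
If $D>d+1$, multiply $\mu_s$ and $\nu_s$ by a standard Gaussian in the remaining coordinates. This preserves (7) and (8).

Put $\mathbb Q=\mathbb G+\delta(\nu_s-\mu_s)$ with $\delta=\eta m^{-C}$. The first $d+1$ coordinates are bounded by $R$ on the supports of $\mu_s,\nu_s$. By Lemma 5 and the product rule, for $C$ large we have $\mathbb Q\in\mathcal Q_D(\eta)$ and $\delta\mu_s\le\eta\,\mathbb G$.

None of the exponents above depends on $\eta$. So there is a constant $C_0\ge1$ with
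$$\min\Big\{\Theta,\ \frac\delta\eta,\ \frac18\Big(\frac\delta\eta\,w^2\kappa\beta\Big)^2\Big\}\ge m^{-C_0},$$
where $\Theta$ is omitted in case (a). Choose $m=\lfloor\eta^{-1/(4C_0)}\rfloor$, so that $m^{-C_0}\ge\eta^{1/4}$.

*Step 2: the cost decides the instance in case (a).* If the instance is feasible, (7) gives $\mathbb G\preceq\mathbb Q$. Otherwise apply (3) to $U$. Thus
$$\mathcal W^2_{2,1}(\mathbb G,\mathbb Q)=0\ \ \text{(feasible)},\qquad\mathcal W^2_{2,1}(\mathbb G,\mathbb Q)\ge\tfrac18(\delta w^2\kappa\beta)^2\ge\eta^{9/4}\ \ \text{(infeasible)}.\tag{9}$$
The second moment in (4) is unknown only in the first $d+1\le m$ coordinates. It can be estimated within $\eta^{5/2}$, with probability $0.99$, from $\eta^{-C}$ samples. For small $\eta$, an estimate of the cost within $\eta^{5/2}$ therefore decides the instance.

*Step 3: the cost decides the instance in case (b).* By (2),
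$$\mathrm{Cost}(\mathbb G,\mathbb Q)\ge\frac{1-\gamma}2\,\mathbb W_h(\mathbb G,\mathbb Q)=\frac{1-\gamma}2\,\delta\,\mathbb W_h(\mu_s,\nu_s).$$
For an upper bound, leave $\mathbb G-\delta\mu_s$ in place and move $\delta\mu_s$ optimally to $\delta\nu_s$. Each $x$ moves with probability at most $\eta$. By Cauchy–Schwarz, the squared norm in (2) is at most $\eta\int h(\|x-y\|)\,d\pi(y|x)$. Hence
$$\mathrm{Cost}(\mathbb G,\mathbb Q)\le\frac{1-\gamma+\eta}2\,\delta\,\mathbb W_h(\mu_s,\nu_s).$$
By (8) and $\Phi\le C$, the values of $\mathrm{Cost}-\frac{1-\gamma}2\delta\Phi$ in the two cases are separated by a known gap of length at least
$$\delta\Big(\frac{1-\gamma}6\Theta-C\eta\Big)\ge c\eta^{3/2}.$$
The number $\Phi$ is determined by the average degree. It can be estimated within $\eta^{5/2}$, with probability $0.99$, from $\eta^{-C}$ random inspections. Again an estimate of the cost decides the instance.

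*Step 4: counting.* By Lemma 5, a density query costs one inspection. By rejection sampling, a sample costs at most two on average. By Markov's inequality, we may stop the simulation after $200(q+\eta^{-C})$ inspections and lose at most $0.01$ in success probability. The success probability remains above $\frac35$, so Theorem 2 gives
$$200(q+\eta^{-C})>m^{n/4}.$$
For $D_0$ large and $\eta_0$ small, the term $\eta^{-C}$ is negligible. Substituting $m$ and $n$ proves the theorem. ∎

**Proof of Proposition 1 and Corollary 1.** Let $X\sim\mathbb P$, and let $Y,Y'$ be conditionally independent outputs of a stochastic map $T$. By (1), $\mathrm{Cost}(T)=\mathbb E\xi$, where
$$\xi=\tfrac12h(\|X-Y\|)-\tfrac\gamma4h(\|Y-Y'\|).$$
Suppose the law of $Y$ is within $\tau\le1$ of $\mathbb Q\in\mathcal Q_D(\eta)$ in $\mathbb W_2$. Pass $Y$ and $Y'$ independently through an optimal coupling to $\mathbb Q$, and let $\tilde\xi$ be the resulting value. Then
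$$\mathbb E\tilde\xi\ge\mathrm{Cost}(\mathbb P,\mathbb Q),\qquad\mathbb E\tilde\xi^2\le CD^2,\qquad\mathbb E|\xi-\tilde\xi|\le C\sqrt D\,\tau^\alpha.\tag{10}$$
For $h(r)=r^2$, the last bound holds with $\alpha=1$ by Cauchy–Schwarz. For metric kernels it follows from the subadditivity of $h$ and Jensen's inequality.

For Proposition 1, query a grid of mesh $\eta^{C_1}$ in $[-1/\eta,1/\eta]^D$. Two members of $\mathcal Q_D(\eta)$ with the same answers are within $2\eta^{C_1}$ in total variation. Their fourth moments are at most $CD^2$, so $\mathbb W_2^2\le CD\eta^{C_1/2}$. By (10), their costs differ by at most $\eta^{5/2}$ if $C_1$ is large. Output the cost of any member consistent with the answers.

For Corollary 1, average $\eta^{-8}$ independent copies of $\xi$. We may assume $D\le1/\eta$. If the solver succeeds and its accuracy exponent $C$ is large, (10) shows that the average has expected error at most $C'\eta^3$ as an estimate of $\mathrm{Cost}(\mathbb P,\mathbb Q)$. For small $\eta$, it is therefore within $\eta^{5/2}$ with overall probability at least $\frac23$. This uses at most $3q\eta^{-8}$ queries, and Theorem 1 applies. ∎

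**Proof of Corollary 2.** Take $\eta=D^{-\theta/3}$ and the target $\mathbb Q$ from (9), built in dimension $m\le\eta^{-1/4}$. Form the product of $\lfloor D/m\rfloor$ copies of $\mathbb Q$, padded with Gaussian coordinates. Its potential satisfies $\|\nabla^2W-I_D\|_{\rm op}\le2\eta$.

In the feasible case, the product of martingale plans is a martingale plan. In the infeasible case, apply (3) to each block. The cost is at least
$$\lfloor D/m\rfloor\,\eta^{9/4}\ge\tfrac12D\eta^{5/2}\ge D^{1-\theta}.$$
A query to the product takes at most $D$ queries to $\mathbb Q$. As in Step 4 above, $200Dq>m^{(m-4)/4}$. The claim follows since $m$ is at least a fixed positive power of $D$. ∎

**Proof of Proposition 2.** Caffarelli's (2000) theorem states that if $\nabla^2W\succeq\varrho I_D$ with $\varrho>0$, then the Brenier map $\nabla\phi$ from $\mathbb G$ to $e^{-W}$ is $\varrho^{-1/2}$-Lipschitz. Here $\varrho=1-2\eta$, so $\gamma\,\mathrm{Lip}(\nabla\phi)\le1$.

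For $\gamma>0$, the dual of $\mathcal W^2_{2,\gamma}$ is the dual of $\mathbb W_2^2$ restricted to convex potentials with $\frac1\gamma$-Lipschitz gradient (Gozlan & Juillet, 2020; Korotin et al., 2023b, §2). The Brenier potential is admissible, so $\mathcal W_{2,\gamma}^2=\mathbb W_2^2$.

Let $O_t$ be the Ornstein–Uhlenbeck semigroup and $f=\int_0^\infty O_tg\,dt$. Since $g$ has mean zero, $\|O_tg\|_{L^2(\mathbb G)}\le e^{-t}\eta$. Put
$$J=\int\|\nabla f\|^2d\mathbb G=\int fg\,d\mathbb G\le\eta^2.$$
The path $(1+tg)\mathbb G$ has velocity $\nabla f/(1+tg)$. The Benamou–Brenier formula gives $2\mathbb W_2^2\le J/(1-\eta)$.

Conversely, let $T_t=(1-t)\,\mathrm{id}+t\nabla\phi$. The function $t\mapsto\frac12\|T_t(x)\|^2-\log\det\nabla T_t(x)$ is convex, so the change of variables formula gives $T_t\sharp\mathbb G\le(1+\eta)\mathbb G$. By Cauchy–Schwarz along this path,
$$J=\int f\,d(\mathbb Q-\mathbb G)\le\sqrt{(1+\eta)J}\,\sqrt{2\mathbb W_2^2}.$$
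Together these bounds give $|\mathbb W_2^2-J/2|\le\eta^3$.

Finally, for independent $X,X'\sim\mathbb G$,
$$J=\int_0^\infty\mathbb E\Big[g(X)\,g\big(e^{-t}X+\sqrt{1-e^{-2t}}\,X'\big)\Big]dt.$$
Truncating at $t=\log(1/\eta)$ changes $J$ by at most $\eta^3$. Estimate the truncated integral by Monte Carlo with $t$ uniform. Each trial takes two queries and is bounded by $\eta^2\log(1/\eta)$ in absolute value. By Chebyshev's inequality, $C\eta^{-1}\log^2(1/\eta)$ trials suffice. ∎
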